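# Waste-Proof Online Social Welfare Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

An inequality-averse planner gives more resources to individuals who appear to gain less from them. We ask whether, once the planner has to learn these gains, an individual can profit by wasting what she receives. She cannot lie or keep what she wastes. In the model of Pardeshi, Foubert and Singh (2026), with $k$ resources and $n$ individuals, waste can multiply her utility under egalitarian SWF-UCB by $\Omega(\sqrt{n/k})$.

We determine the cost of removing this incentive, up to logarithmic factors. Let $K=kT/n$, let resources be scarce, and let mean utilities be bounded away from zero. Among learners under which waste gains at most $G$ at every horizon, the minimax regret for the power mean with exponent $q\in[-\infty,-1]$ is

$$\tilde\Theta\big(\min\{\sqrt{KB},\,|q|B\}\big),\qquad B=\min\{K^{1/3},\,n,\,|q|,\,1+K/G^2\}.$$

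For egalitarian welfare, making the gain negligible raises regret from $\sqrt{kT/n}$ to $\min\{(kT/n)^{2/3},\sqrt{kT}\}$. We also show that negligible gain is compatible with sublinear regret for every Weighted Power Mean, Kolm and Gini welfare function, but not for every monotone, concave, Lipschitz one.

## 1 Introduction

Many programs direct help toward those who seem to respond least to it. A student who improves slowly gets extra tutoring, and a farm with poor yields gets extra water. When responsiveness is estimated from outcomes, a bad outcome today earns more resources tomorrow.

Pardeshi et al. (2026) model such programs as online maximization of a social welfare function (SWF). Their algorithm, SWF-UCB, passes upper confidence bounds on mean utilities to an allocation oracle. For egalitarian welfare, the oracle serves each individual with probability inversely proportional to her bound. A low reward therefore attracts resources, which reverses the usual bandit incentive.

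It is not obvious that this can be exploited, since the only way to show a low reward is to suffer it. Wasting at a constant rate does not pay in the long run, because the extra resources never fully replace the lost utility. But an individual can waste early and consume late, while the planner still relies on her old record. To prevent this the planner must forget, and forgetting costs regret.

Our contributions are as follows. First, we show that SWF-UCB rewards waste linearly in $T$ for every equally weighted power mean with $q<0$ (Theorem 4.1). Second, we give a learner, SWF-Forget, that makes the gain as small as desired (Theorem 5.1). Third, we prove that its trade-off between gain and regret is optimal up to logarithms, jointly in $n,k,T,q$ and $G$ (Theorem 5.2). Finally, we identify the condition on an SWF that governs whether waste can be deterred with sublinear regret (Theorem 5.3).

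## 2 Related Work

**Welfare-based bandits.** Pardeshi et al. (2026) prove $\tilde O(n+\sqrt{nkT})$ regret for Lipschitz SWFs. Harada et al. (2025) study max-min allocation with bandit feedback. In both, recipients are passive.

**Strategic arms.** The closest models let an arm alter its realized reward (Braverman et al., 2019; Feng et al., 2020; Esmaeili et al., 2025). There the learner maximizes total reward, and arms value being pulled or keep what they withhold. Esmaeili et al. show that UCB induces top performance in an asymptotic equilibrium. Here withheld utility is destroyed, yet UCB encourages withholding. Truthful pay-per-click auctions also have $T^{2/3}$ regret (Babaioff et al., 2009; Devanur and Kakade, 2009), caused there by a forced separation of exploration from exploitation.

**Incentives in repeated allocation.** Deng et al. (2019) exploit learners that respond to historical averages by switching behavior once. Our attack has the same form. Dai et al. (2025) and Salamat et al. (2026) study misreported values and demands. The preprint arXiv:2612.46168 obtains a lower bound by aggregating incentive constraints over hard-to-detect deviations, in a model with reports and charges. Our model has neither.

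**Destruction and review in economics.** Static manipulation by destroying endowments goes back to Aumann and Peleg (1974) and Postlewaite (1979). The dynamic incentive resembles the ratchet effect (Weitzman, 1980). Our blocks and ceilings borrow from review strategies (Radner, 1985) and quotas (Jackson and Sonnenschein, 2007). Our lower bound combines the summation of local incentive constraints (Myerson, 1981) with the window argument for switching bandits (Garivier and Moulines, 2011). Appendix A.5 adapts an exchange argument of Quah (2007).

## 3 Problem setup

There are $n$ individuals, $T$ rounds, and $k<n$ resources per round. Write $\rho=k/n$ and $K=\rho T$, and assume $K\ge1$. The potential utilities $u_{t,i}\sim\mathcal D_i$ are independent and lie in $[0,1]$. Their unknown means satisfy $\mu_i\in[a,1]$ for a known $a\in(0,1/2]$.

In round $t$ the planner serves $k$ distinct individuals. Given its history, the inclusion probabilities form a vector
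$$p_t\in\mathcal P_k=\Big\{p\in[0,1]^n:\sum_ip_i=k\Big\}.$$
For an SWF $M$, let $W^*=\max_{p\in\mathcal P_k}M(\mu\odot p)$. Following Pardeshi et al., regret is
$$R(T)=\sum_{t=1}^T\big(W^*-M(\mu\odot p_t)\big).$$

We add one feature. A recipient sees $u_{t,i}$ and chooses a realized utility $x_{t,i}\in[0,u_{t,i}]$. The planner observes $x_{t,i}$, and the remainder is lost. Non-recipients have $x_{t,i}=0$. A strategy may be randomized and may depend on the distributions and the entire past. The *honest* strategy never wastes. Put $U_{\tau,i}=\sum_{t\le\tau}x_{t,i}$.

A learner is **$G$-waste-proof** if, for every instance, individual $i$, strategy of $i$, and $\tau\le T$,
$$\mathbb E[U_{\tau,i}\mid\text{only }i\text{ deviates}]\le\mathbb E[U_{\tau,i}\mid\text{all honest}]+G.$$
Requiring this for every $\tau$ covers individuals whose departure dates are private. By summation by parts, it is equivalent to covering all nonincreasing discount sequences in $[0,1]$.

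Let $\mathcal R(G)$ be the minimax expected regret, under honest play, of $G$-waste-proof learners that know $T$.

A *rule* is a map $f:[a,1]^n\to\mathcal P_k$. We use two conditions, with parameters $\Lambda\ge1$ and $\varepsilon\in[0,1/\Lambda]$.

- **(R1) Regularity.** $\rho/\Lambda\le f_i(z)\le\Lambda\rho$ and $\|f(z)-f(z')\|_\infty\le\Lambda\rho\|z-z'\|_\infty$.
- **(R2) Own-monotonicity with margin $\varepsilon$.** The map $z_i\mapsto z_i(f_i(z)-\varepsilon\rho)$ is nondecreasing.

We call a rule *own-monotone* if (R2) holds with $\varepsilon=0$. This says that nobody benefits from having a permanently lower mean.

### 3.1 SWF Families

The Weighted Power Mean (WPM), Kolm and Gini families are, respectively,
$$\Big(\sum_iw_iv_i^q\Big)^{1/q}\ \ (q\le1),\qquad \frac1q\log\sum_iw_ie^{qv_i}\ \ (q\le0),\qquad \sum_iw_iv_{(i)}.$$
In the first two, $w$ is a probability vector, $q=0$ is defined by continuity, and $q=-\infty$ gives the egalitarian SWF $\min_iv_i$. In the third, $w_1\ge\dots\ge w_n\ge0$ and $v_{(i)}$ is the $i$-th smallest coordinate.

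Our sharp rates concern the equally weighted WPM, written $M_q$. For $q<0$ set
$$Q=|q|,\qquad \alpha=\frac{Q}{1+Q},\qquad \psi(x)=\min\{|x|,Qx^2\},$$
with $\alpha=1$ and $\psi(x)=|x|$ when $Q=\infty$.

**Proposition 3.1.** *Let $q\in[-\infty,-1]$ and $k\le an$. The optimal rule for $M_q$ is $f_i(z)=kz_i^{-\alpha}/\sum_jz_j^{-\alpha}$. It satisfies (R1) and (R2) with $\Lambda=2/a^2$ and $\varepsilon=1/(\Lambda\min\{n,Q\})$. For all $p\in\mathcal P_k$,*
$$\frac{c\rho}{n}\sum_i\psi\Big(\frac{p_i-f_i(\mu)}{\rho}\Big)\le W^*-M_q(\mu\odot p)\le C\rho\,\psi\Big(\frac{\|p-f(\mu)\|_\infty}{\rho}\Big),$$
*where $c,C>0$ depend only on $a$.*

The formula for $f$ is due to Pardeshi et al. The scarcity condition $k\le an$ ensures $f_i\le1$. The proof is in Appendix A.1.

## 4 Manipulating SWF-UCB Using Timing

At a fixed confidence level, SWF-UCB sets $\mu^\uparrow_{t,i}$ to the empirical mean plus a bounded positive bonus that vanishes as the sample count grows. For $M_q$ with $q<0$, after initialization it plays
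$$p_{t,i}=\min\{1,\lambda_t(\mu^\uparrow_{t,i})^{-\alpha}\},$$
where $\lambda_t$ makes the sum equal to $k$.

**Theorem 4.1.** *Fix $k<n$ and $q\in[-\infty,0)$, and let all potential utilities equal $1$. Under SWF-UCB, honest play gives each individual expected utility $(\rho+o(1))T$. A single deviator can obtain*

1. *at least $(\rho+c)T$ for all large $T$, where $c=c(n,k,q)>0$;*
2. *at least $\big(\tfrac14(n/k)^{\alpha/(1+\alpha)}-o(1)\big)\rho T$.*

The proof is in Appendix A.2. For the second part, she wastes everything for $T/2$ rounds and nothing afterward. With egalitarian welfare, $n=50$ and $k=1$, the proof shows that this asymptotically more than triples her utility.

## 5 Waste-Proof SWF Maximization

### 5.1 Algorithm Using Own-Monotonicity

Our learner works in blocks and computes each block's policy from the previous block alone. It keeps an upper confidence sequence, but uses it only to limit consumption.

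Given $G>0$, set
$$\delta=\tfrac12\min\{G,1\},\qquad \ell=\log\frac{3\Lambda nT}{\delta},\qquad \kappa=\frac a{8\Lambda},\qquad m_1=\Big\lceil\frac{12\Lambda\ell}{\kappa^2\rho}\Big\rceil.$$
For block $b$, of length $m_b$, put
$$\gamma_b=\sqrt{m_1/m_b},\qquad \sigma_b=\kappa\gamma_b,\qquad \varepsilon_b=(1-\gamma_b)\varepsilon+\gamma_b,\qquad r_b=\Big\lfloor\frac{\rho m_b}{2\Lambda}\Big\rfloor.$$
We use one of two schedules, stopping at round $T$.

- *Slow:* $m_{b+1}=m_b+\lfloor\kappa\varepsilon_bm_b\rfloor$.
- *Fast:* lengths double until a block $b_0$ and then stay constant.

**Algorithm 1 (SWF-Forget).** Start with $z_0=\mu_1^\uparrow=\mathbf 1$. For $b=1,2,\dots$:

1. *Policy.* Set $P_b=(1-\gamma_b)f(z_{b-1})+\gamma_b\rho\mathbf 1$.
2. *Sampling.* In each round of the block, draw a fresh $k$-set with marginals $P_b$ by dependent rounding (Gandhi et al., 2006).
3. *Ceiling.* In the block's $s$-th round, *skip* a drawn individual $j$ if her records in this block already sum to more than $(s\mu^\uparrow_{b,j}+\sigma_bm_b)P_{b,j}$.
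   - If she is skipped, record $0$. Pass her resource to an undrawn individual who has none, if there is one, and do not record the resulting utility.
   - Otherwise, serve her and record $x_{t,j}$.
4. *Update.* After the block, pad each individual's records with zeros to length at least $r_b$. Choose $r_b$ of them uniformly without replacement. Let $z_{b,j}$ be their mean, clipped to $[a,1]$. Set $\mu^\uparrow_{b+1,j}=\min\{\mu^\uparrow_{b,j},z_{b,j}+\sigma_b\}$.

**Subsampling (Step 4).** The fixed sample size prevents a deviator from changing the precision of other people's estimates. Drawing the sample afterward prevents her from wasting only on the records that count.

**Ceiling and growth (Step 3).** Under the ceiling and (R2), the return on one block's waste is a fraction $1-\Omega(\varepsilon_b)$ of its cost when the next block has equal length. Blocks can therefore grow by a factor $1+\Theta(\varepsilon_b)$ without making waste profitable.

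**Theorem 5.1.** *Let $f$ satisfy (R1) and (R2), let $G>0$, and put $B_\varepsilon=\min\{K^{1/3},1/\varepsilon,1+K/G^2\}$. With one of the two schedules, SWF-Forget is $G$-waste-proof and, under honest play, with probability at least $1-1/T$,*
$$\frac1\rho\sum_{t=1}^T\|p_t-f(\mu)\|_\infty^2\le C\ell^2B_\varepsilon,\qquad \sum_{t=1}^T\|p_t-f(\mu)\|_\infty\le C\ell\sqrt{KB_\varepsilon}.$$
*The constant $C$ depends only on $a$ and $\Lambda$.*

The proof is in Appendix A.3. The gain can be made polynomially small in $T$ while $\ell$ stays logarithmic.

### 5.2 Results Using Statistical Indistinguishability

Our main result is that no learner does substantially better.

**Theorem 5.2.** *Let $M=M_q$ with $q\in[-\infty,-1]$, and let $k\le an$. Put*
$$B=\min\{K^{1/3},\,n,\,|q|,\,1+K/G^2\},\qquad \Phi=\min\{\sqrt{KB},\,|q|B\}.$$
*There are $c,C>0$, depending only on $a$, such that for all $G>0$,*
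$$\frac{c\,\Phi}{\log^2(2K)}\le\mathcal R(G)\le C\,\Phi\,\log^2\frac{2nT}{\min\{G,1\}}.$$
*The lower bound also holds for $G=0$.*

The proof is in Appendix A.4. In the lower bound, an individual imitates a slightly lower mean and stops wasting shortly before she leaves. The imitation is cheap, because an inequality-averse planner spreads her loss over everyone. To deter it, the planner must react to changes too small to distinguish from noise, and so must also react to noise.

Our last result covers general SWFs and all $k<n$.

**Theorem 5.3.** *Fix $k<n$ and a continuous concave $M$ on $[0,1]^n$.*

1. *Suppose $\mu,\mu'$ differ only in that $\mu_i'<\mu_i$, and their optimal policies $p,p'$ are unique. If $\mu_i'p_i'>\mu_ip_i$, then no sequence of learners has both gain $o(T)$ and worst-case regret $o(T)$.*
2. *Suppose that for every $\eta>0$, some measurable own-monotone rule is within $\eta$ of the optimal welfare at every $\mu$. Then $\mathcal R(1/T)=o(T)$.*
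3. *Every WPM, Kolm and Gini SWF satisfies the hypothesis of part 2.*

The proof is in Appendix A.5. When optima are unique, sublinear regret with vanishing gain is thus possible exactly when the optimal rule is own-monotone.

Monotonicity, concavity and Lipschitz continuity do not suffice. Take $n=2$, $k=1$ and $M(v)=\min\{2v_1+2v_2,\,1+v_2\}$. For $\mu_2=1/2<\mu_1$, the first term increases with $p_1$ and the second decreases. The unique optimum is their crossing, $p_1=1/(4\mu_1-1)$. The resulting utility $\mu_1/(4\mu_1-1)$ decreases in $\mu_1$, so part 1 applies.

## 6 Parameter Regimes

The following consequences of Theorem 5.2 omit logarithmic factors.

**Varying horizon $T$.** For egalitarian welfare and negligible $G$, regret is $(kT/n)^{2/3}$ until $K=n^3$, and $\sqrt{kT}$ afterward. Without the incentive constraint it is $\sqrt{kT/n}$. The long-run price of deterring waste is thus a factor $\sqrt n$.

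**Varying power value $q$.** For finite $q\le-1$ and long horizons, regret rises from $|q|$ to $|q|\min\{n,|q|\}$. The extra factor has the order of the inverse elasticity of an individual's optimal utility with respect to her own mean.

**Varying tolerance $G$.** For egalitarian welfare with $K\le n^3$, tolerating gains up to $K^{1/3}$ does not help. For $K^{1/3}\le G\le\sqrt K$, the optimal regret is $K/G$. Any learner with the unconstrained rate $\sqrt K$ therefore offers a gain of order $\sqrt K$.

## 7 Discussion

**Interpretation.** The rate $\Phi$ is what an unconstrained minimax learner would incur if it restarted from scratch on each of $B$ equal segments. Deterring waste therefore costs as much as erasing the planner's memory $B$ times.

**Limits and future work.** Our upper bound allows any $G>0$ at a logarithmic cost, but does not cover $G=0$. It makes honesty an approximate Nash equilibrium and does not address coalitions or other equilibria. The lower bound uses horizons $\tau<T$, so individuals known to care only about $U_{T,i}$ may be cheaper to deter. Sharp rates for Kolm and Gini welfare, unequal weights, and $k>an$ remain open.

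## Impact Statement

These results describe incentives in a model and are not evidence that aid recipients waste resources. Our ceiling assumes fixed means. It would penalize someone whose circumstances really improved, so it would need modification before use with such populations.

## References

- Aumann, R. and Peleg, B. A note on Gale's example. *J. Math. Econ.*, 1974.
- Babaioff, M., Sharma, Y., and Slivkins, A. Characterizing truthful multi-armed bandit mechanisms. *EC*, 2009.
- Braverman, M., Mao, J., Schneider, J., and Weinberg, S. M. Multi-armed bandit problems with strategic arms. *COLT*, 2019.
- *The cost of incentives in sequential allocation with noisy feedback.* arXiv:2612.46168.
- Dai, Y., Blanchard, M., and Jaillet, P. Non-monetary mechanism design without distributional information: Using scarce audits wisely. arXiv:2502.08412, 2025.
- Deng, Y., Schneider, J., and Sivan, B. Strategizing against no-regret learners. *NeurIPS*, 2019.
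- Devanur, N. and Kakade, S. The price of truthfulness for pay-per-click auctions. *EC*, 2009.
- Esmaeili, S., Shin, S., and Slivkins, A. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. *AAAI*, 2025.
- Feng, Z., Parkes, D., and Xu, H. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*, 2020.
- Gandhi, R., Khuller, S., Parthasarathy, S., and Srinivasan, A. Dependent rounding and its applications to approximation algorithms. *JACM*, 2006.
- Garivier, A. and Moulines, E. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- Harada, T., Ito, S., and Sumita, H. Bandit max-min fair allocation. arXiv:2505.05169, 2025.
- Jackson, M. and Sonnenschein, H. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.
- Myerson, R. Optimal auction design. *Math. Oper. Res.*, 1981.
- Pardeshi, K., Foubert, S., and Singh, A. Online social welfare function-based resource allocation. arXiv:2602.01400, 2026.
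- Postlewaite, A. Manipulation via endowments. *Rev. Econ. Stud.*, 1979.
- Quah, J. The comparative statics of constrained optimization problems. *Econometrica*, 2007.
- Radner, R. Repeated principal-agent games with discounting. *Econometrica*, 1985.
- Salamat, R., Sinclair, S., and Iravani, S. Incentive compatible mechanisms for sequential fair resource allocation with private demands. arXiv:2611.26800, 2026.
- Weitzman, M. The "ratchet principle" and performance incentives. *Bell J. Econ.*, 1980.

## A Proofs

### A.1 Proof of Proposition 3.1

**Conditions on the rule.** Put $\pi_i=f_i/k\in[a/n,1/(an)]$. Then $a\rho\le f_i\le\rho/a\le1$, and
$$\frac{\partial f_i}{\partial z_j}=\frac{\alpha f_i}{z_j}\big(\pi_j-\mathbf 1\{i=j\}\big),\qquad \frac{\partial(z_if_i)}{\partial z_i}=f_i\,(1-\alpha+\alpha\pi_i).\tag{1}$$
The first formula gives $\|\nabla f_i\|_1\le2\rho/a^2$. The second expression is at least $a\rho\big(\frac1{2Q}+\frac a{2n}\big)\ge\varepsilon\rho$. This proves (R1) and (R2).

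**Welfare ratio.** Let $r$ be the random variable equal to $p_i/f_i(\mu)$ with probability $\pi_i$, so that $\mathbb Er=1$. For finite $Q$, the quantity $(\mu_if_i(\mu))^{-Q}$ is proportional to $\pi_i$. Hence
$$\lambda:=\frac{M_q(\mu\odot p)}{M_q(\mu\odot f(\mu))}=(\mathbb Er^{-Q})^{-1/Q}\le1.$$
For $Q=\infty$ the ratio is $\min r\le 1$. So $f$ is optimal. Comparison with the uniform policy and with the arithmetic mean gives $a\rho\le W^*\le\rho$. It now suffices to show
$$\tfrac1{36}\,\mathbb E\psi(r-1)\le1-\lambda\le8\psi(\eta),\qquad \eta=\max|r-1|.$$

**Upper inequality.** We always have $\lambda\ge1-\eta$, which suffices if $Q=\infty$ or $Q\eta>1/2$. Otherwise $(1-\eta)^{-Q-2}\le8$, and Taylor's theorem gives $\mathbb Er^{-Q}\le1+8Q^2\eta^2$. Thus $\lambda\ge1-8Q\eta^2$.

**Lower inequality.** If $Q=\infty$ or $\lambda=0$, use $\mathbb E|r-1|=2\mathbb E(1-r)_+\le2(1-\lambda)$.

Otherwise let $\phi(y)=y-1+(y^{-Q}-1)/Q$. This function is convex, with $\phi(1)=\phi'(1)=0$ and $\phi''\ge Q/4$ on $(0,1+1/Q]$. Therefore $\phi(y)\ge\psi(y-1)/8$, and
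$$1-\lambda=\lambda\,\mathbb E\phi(r/\lambda)\ge\tfrac18\,\mathbb E\psi(r-\lambda).$$
Combine this with $\psi(r-1)\le4\psi(r-\lambda)+4(1-\lambda)$. ∎

### A.2 Proof of Theorem 4.1

Under honest play all indices are bounded and at least $1$. Everyone is therefore served infinitely often, the indices tend to $1$, and $p_t\to\rho\mathbf 1$ almost surely.

Now let one individual deviate. The other indices remain at least $1$. When her index is $z$, her probability of being served is thus at least
$$g(z)=\min\Big\{1,\frac{k}{1+(n-1)z^\alpha}\Big\}.$$
The function $g$ is continuous, positive and nonincreasing, with $g(0)=1$.

Suppose she wastes everything through round $s=\lfloor\beta T\rfloor$, for fixed $\beta\in(0,1)$, and nothing afterward. While she wastes, her index is just the bonus. Her sample count diverges, so her probability tends to $1$. She is therefore served $(1-o(1))s$ times by round $s$, and her bonus is $o(1)$ from then on. These statements hold in probability, and boundedness transfers the estimates below to expectations.

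*Part 1.* For $t>s$ her index is at most $1-s/t+o(1)$, uniformly in $t$. Since $g(1)=\rho$, $g'(1)<0$ and $g$ is nonincreasing, there is $c'>0$ with $g(z)\ge\rho+c'(1-z)$ on $[0,1]$. Her expected utility is at least
$$\big(\rho(1-\beta)+c'\beta\log(1/\beta)-o(1)\big)T.$$
A small enough $\beta$ proves the claim.

*Part 2.* Take $\beta=1/2$ and put $Z=2U_{T,i}/T$. Her index in the second half is at most $Z+o(1)$. By Azuma's inequality, $U_{T,i}=\sum_{t>s}p_{t,i}+o(T)$ in probability. Hence $Z\ge g(Z)-o(1)$, and so $Z\ge z^*-o(1)$, where $z^*<1$ is the unique fixed point of $g$.

This point solves $z^*+(n-1)(z^*)^{1+\alpha}=k$. Either $z^*\ge1/2$ or $(z^*)^{1+\alpha}\ge\rho/2$. In both cases $z^*/2\ge\frac14\rho^{1/(1+\alpha)}$, as claimed. For $n=50$ and $k=\alpha=1$, we get $z^*/2>0.066$, compared with $\rho=0.02$. ∎

### A.3 Proof of Theorem 5.1

Write $h_b=\rho m_b$. Both schedules satisfy
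$$m_b\le m_{b+1}\le2m_b,\qquad \sigma_b^2h_b\ge12\Lambda\ell,\qquad h_1\le C\ell.$$
Fix an individual $i$ with an arbitrary strategy, and let the others be honest.

**Step 1: Shadow estimates.** Define $z^\circ_{b,j}$ like $z_{b,j}$, using the same subsample, with two changes. Replace each record by the corresponding $u_{t,j}$, and replace each padding zero by a fresh draw from $\mathcal D_j$. Then $z_b\le z_b^\circ$.

Given the past, a block's drawn sets and subsample positions are independent of its potential utilities. So the coordinates of $z_b^\circ$ are independent clipped means of $r_b$ independent samples. In particular, *the law of $z_b^\circ$ does not depend on the strategy.* Put $z_0^\circ=\mathbf 1$ and
$$P_b^\circ=(1-\gamma_b)f(z_{b-1}^\circ)+\gamma_b\rho\mathbf 1.$$

**Step 2: A good event.** Let $N_{b,j}(s)$ count the draws of $j$ in the first $s$ rounds of block $b$. Let $Y_{b,j}(s)$ be the sum of $u_{t,j}$ over those draws. Let $\mathcal E$ be the event that, whenever these quantities are defined,
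$$|N_{b,j}(s)-sP_{b,j}|\le\sigma_bm_bP_{b,j},\qquad |Y_{b,j}(s)-s\mu_jP_{b,j}|\le\sigma_bm_bP_{b,j},\qquad |z^\circ_{b,j}-\mu_j|\le\sigma_b.$$
Conditionally on the start of the block, Bernstein's inequality bounds each failure of the first two kinds by $2\exp(-\sigma_b^2m_bP_{b,j}/3)\le2e^{-4\ell}$. Hoeffding's inequality gives the same bound for the third, since $r_b\ge h_b/(4\Lambda)$. Thus
$$\mathbb P(\mathcal E^c)\le6nTe^{-4\ell}\le\frac{\delta}{10\Lambda^2T}.$$

On $\mathcal E$ no padding is needed. By induction on $b$, every honest $j$ has $\mu^\uparrow_{b,j}\ge\mu_j$, is never skipped, and has $z_{b,j}=z^\circ_{b,j}$. Only $i$ can be skipped, and $k<n$, so her utility equals the sum of her records. Also, with $\bar P_b=(1-\gamma_b)f(\mu)+\gamma_b\rho\mathbf 1$, condition (R1) gives
$$\|P_b^\circ-\bar P_b\|_\infty\le2\Lambda\rho\sigma_b.\tag{2}$$

**Step 3: A common benchmark.** In Steps 3–7 we drop the subscript $i$. Fix $\tau$, lying in block $J$. Let $s_b$ be the number of rounds of block $b$ up to $\tau$. Let $X_b$ be her recorded total over those rounds, and put $Y_b=Y_b(s_b)$. Define
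$$V=\mathbb E\sum_{b\le J}Y_b\frac{P_b^\circ}{P_b}=\mu\sum_{b\le J}s_b\,\mathbb EP_b^\circ.$$
By Step 1, $V$ does not depend on her strategy.

The sum inside the first expectation is at most $\Lambda^2T$. If she is honest, it equals $U_\tau$ on $\mathcal E$. So honesty earns at least $V-\delta/10$. Since $U_\tau\le T$, any strategy has
$$\text{gain}\le\frac\delta5+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{b\le J}\Gamma_b\Big],\qquad \Gamma_b=X_b-Y_b\frac{P_b^\circ}{P_b}.\tag{3}$$
We split $\Gamma_b$ into a return on earlier waste and a cost of current waste:
$$\Gamma_b=\frac{X_b}{P_b}(P_b-P_b^\circ)-D_b,\qquad D_b=(Y_b-X_b)\frac{P_b^\circ}{P_b}\ge0.$$
In particular $\Gamma_1=-D_1$.

**Step 4: The return on waste.** Put $d_b=z_b^\circ-z_b\ge0$. On $\mathcal E$, the real and shadow estimates differ only in coordinate $i$. Hence (R2) gives
$$z_b(P_{b+1}-\varepsilon_{b+1}\rho)\le z_b^\circ(P_{b+1}^\circ-\varepsilon_{b+1}\rho),$$
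or equivalently
$$z_b(P_{b+1}-P_{b+1}^\circ)\le d_b(P_{b+1}^\circ-\varepsilon_{b+1}\rho).\tag{4}$$
The right side is nonnegative because $\varepsilon\le1/\Lambda$.

She can overshoot the ceiling by at most $1\le\sigma_bm_bP_b$. So for $b\ge2$,
$$X_b/P_b\le s_b\mu_b^\uparrow+2\sigma_bm_b\le s_bz_{b-1}+3\sigma_{b-1}m_b.\tag{5}$$
Combining (4), (5) and $z_b\ge a$ gives, on $\mathcal E$,
$$\Gamma_{b+1}\le A_bd_b-D_{b+1},\qquad A_b=(1+3\sigma_b/a)\,m_{b+1}(P_{b+1}^\circ-\varepsilon_{b+1}\rho).\tag{6}$$

**Step 5: The cost covers the return.** Call $b$ *slow* if $m_{b+1}\le(1+\kappa\varepsilon_b)m_b$. For slow $b$, each of $\sigma_b$, $\gamma_b-\gamma_{b+1}$ and $\varepsilon_b-\varepsilon_{b+1}$ is at most $\kappa\varepsilon_b$. By (2), on $\mathcal E$,
$$|P_{b+1}^\circ-P_b^\circ|\le5\Lambda\rho\kappa\varepsilon_b,\qquad (1+3\sigma_b/a)\frac{m_{b+1}}{m_b}\le1+\frac{4\kappa\varepsilon_b}a.$$
Since $\kappa=a/(8\Lambda)$ and $a\le1/2$, it follows that
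$$\frac{A_b}{m_b}-(1-\sigma_b)P_b^\circ\le\varepsilon_b\rho\big(-1+(7+4/a)\Lambda\kappa\big)\le0.\tag{7}$$

Let $b<J$, and condition on everything before the subsample of block $b$ is drawn. Clipping is monotone and 1-Lipschitz. So if $N_b(m_b)\ge r_b$, the conditional mean of $d_b$ is at most $(Y_b-X_b)/N_b(m_b)$.

The event $\{N_b(m_b)\ge(1-\sigma_b)m_bP_b\}$ is already determined at this point. It contains $\mathcal E$ and implies $N_b(m_b)\ge r_b$. Hence for slow $b<J$,
$$\mathbb E[\mathbf 1_{\mathcal E}A_bd_b]\le\mathbb E[\mathbf 1_{\mathcal E}(1-\sigma_b)m_bP_b^\circ d_b]\le\mathbb ED_b.$$
Since $\sum_bD_b\le\Lambda^2T$, every fixed set $I$ of slow indices below $J$ satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{b\in I}(A_bd_b-D_b)\Big]\le\frac\delta{10}.\tag{8}$$

**Step 6: The slow schedule.** Every block is slow. By (3), (6) and (8), the gain is at most $\delta$.

To count blocks, note that $\kappa\varepsilon_bm_b\ge\kappa m_1\ge1$. Therefore $m_{b+1}\ge(1+\kappa\varepsilon_b/2)m_b$. Using $\varepsilon_b\ge\varepsilon$ bounds the count by $C\ell/\varepsilon$. Using $\varepsilon_b\ge\gamma_b$ gives $\sqrt{m_{b+1}}-\sqrt{m_b}\ge\kappa\sqrt{m_1}/6$, which bounds the count by $1+C(T/m_1)^{1/3}\le C'K^{1/3}$.

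**Step 7: The fast schedule.** Write $m,h,\sigma$ for the values at block $b_0$. On $\mathcal E$, for $b\ge2$, (4) gives
$$z_{b-1}P_b\le z^\circ_{b-1}P_b^\circ\le(\mu+\sigma_{b-1})P_b^\circ.$$
Together with (5) and $Y_b/P_b\ge s_b\mu-\sigma_bm_b$, this yields $\Gamma_b\le C\sigma_bh_b$. These bounds grow geometrically up to $b_0$. So the blocks $b\le b_0$ and $b=J$ together contribute at most $C\sigma h$ to (3).

Other blocks exist only if $J\ge b_0+2$. In that case (6) gives
$$\sum_{b=b_0+1}^{J-1}\Gamma_b\le\big(A_{b_0}d_{b_0}-D_{J-1}\big)+\sum_{b=b_0+1}^{J-2}(A_bd_b-D_b).$$
All $b\ge b_0$ are slow, so (8) handles the last sum.

For the first term, the ceiling retains the estimate from block $b_0$:
$$\mu^\uparrow_{J-1}\le z_{b_0}+\sigma\le\mu+2\sigma-d_{b_0}.$$
The first inequality in (5) then gives $D_{J-1}\ge(d_{b_0}-5\sigma)mP^\circ_{J-1}$. By (7), $A_{b_0}\le mP_{b_0}^\circ$. By (2), $|P^\circ_{b_0}-P^\circ_{J-1}|\le4\Lambda\rho\sigma$. So the first term is at most $9\Lambda\sigma h$.

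Since $\sigma h=\kappa\sqrt{h_1h}$, the gain is at most $\delta+C_0\sqrt{\ell h}$ for some $C_0=C_0(a,\Lambda)$. The number of blocks is at most $C\ell+K/h$.

**Step 8: Choosing a schedule.** If $C_0\sqrt{\ell h_1}\le G/2$, take the largest $b_0$ with $C_0\sqrt{\ell h}\le G/2$. The fast schedule is then $G$-waste-proof and has at most $C\ell(1+K/G^2)$ blocks. Otherwise $G\le C\ell$. The slow schedule then satisfies the same bound on blocks, because $K^{1/3}=G^{2/3}(K/G^2)^{1/3}$.

Taking the better available schedule gives at most $C\ell B_\varepsilon$ blocks. Under honest play, on $\mathcal E$, nobody exceeds the ceiling, so $p_t=P_b=P_b^\circ$ throughout block $b$. By (2), $\|p_t-f(\mu)\|_\infty\le2\Lambda\rho\gamma_b$. Each block thus contributes at most $4\Lambda^2h_1\le C\ell$ to the first expression in the theorem. The second bound follows by Cauchy–Schwarz. ∎

### A.4 Proof of Theorem 5.2

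The upper bound follows from Proposition 3.1 and Theorem 5.1. The failure event contributes at most $1\le\Phi$ to the expected regret. For the lower bound, fix any $G$-waste-proof learner.

**Step 1: Instances.** Put $\nu=\min\{n,Q\}$ and
$$l=40+2\log K,\qquad H=10^5\,lK/B,\qquad N=\lceil3\sqrt{lH}\rceil,\qquad \Delta=\frac1{4N}.$$
Then
$$H\ge l,\qquad \frac1{16\sqrt{lH}}\le\Delta\le\frac1{12\sqrt{lH}},\qquad e^{-l/2}\le\frac\Delta{30}.$$

We use Bernoulli utilities with means on the grid $\theta_j=1/2+j\Delta$, for $0\le j\le N$. On $[1/2,3/4]^n$, the formula for $f$ and (1) give
$$\frac{2\rho}3\le f_i\le\frac{3\rho}2,\qquad \frac{\partial f_i}{\partial z_i}\le-\frac\rho9,\qquad \frac{\partial(z_if_i)}{\partial z_i}\le\frac{4\rho}\nu.\tag{9}$$

Draw the means independently. Each is, with probability $1/3$ apiece, equal to $\theta_0$, equal to $\theta_N$, or uniform on $\{\theta_0,\dots,\theta_{N-1}\}$. Under this prior and honest play, define
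$$\xi=\frac1{nK}\,\mathbb E\sum_{i,t}|p_{t,i}-f_i(\mu)|.$$

The function $\psi$ is within a factor $2$ of a convex Huber function. By Proposition 3.1 and Jensen's inequality, the Bayes regret is at least $cK\psi(\xi)$. Since $\Delta\ge c\,l^{-1}\sqrt{B/K}$, it suffices to prove
$$\xi\ge\Delta/240.\tag{10}$$

Fix an individual $i$ and values $\mu_{-i}$ whose conditional error is at most the average. Let $\mathbb P_j$ denote honest play with $\mu_i=\theta_j$. Put
$$\varphi_j=f_i(\theta_j,\mu_{-i}),\qquad \mathrm{Err}_j=\mathbb E_j\sum_{t\le T}|p_{t,i}-\varphi_j|.$$
Our choice of $i$ and $\mu_{-i}$ means that
$$\mathrm{Err}_0+\mathrm{Err}_N+\frac1N\sum_{j<N}\mathrm{Err}_j\le3K\xi.\tag{11}$$

**Step 2: An accurate planner reacts slowly.** Fix $j<N$ and a window $(s,s+w]$ with $\rho w\le H$. Put
$$\Sigma=\sum_{t=s+1}^{s+w}p_{t,i},\qquad A_{j,s}=\mathbb E_j\sum_{t=s+1}^{s+w}|p_{t,i}-\varphi_j|.$$
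Let $\mathbb P'$ be the law of the planner's history when $i$'s observations have mean $\theta_j$ through round $s$ and $\theta_{j+1}$ afterward. We claim
$$\mathbb E'\Sigma\ge w\varphi_j(1-\Delta/30)-3A_{j,s}.\tag{12}$$

Let $L_t$ be the likelihood ratio of $\mathbb P'$ to $\mathbb P_j$ through round $t$, so $L_s=1$. The log-likelihood ratio $Z$ of one observation lies in $[-4\Delta,2\Delta]$ and has $\mathbb P'$-mean at most $6\Delta^2$. Hoeffding's lemma gives $\mathbb E'e^{lZ}\le\exp(11l^2\Delta^2)$.

An observation occurs with conditional probability $p_{t,i}$. Also $11l^2\Delta^2\le1$, and $1+p(e^x-1)\le e^{2px}$ for $x\in[0,1]$. Therefore
$$L_t^{\,l}\exp\Big(-22l^2\Delta^2\sum_{t'=s+1}^tp_{t',i}\Big)$$
is a $\mathbb P'$-supermartingale. As $w\varphi_j\le3H/2$, Markov's inequality gives
$$\mathbb P'(L_{s+w}>e,\ \Sigma\le w\varphi_j)\le\exp(-l+33l^2\Delta^2H)\le e^{-l/2}.$$
Splitting according to whether $L_{s+w}\le e$ yields
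$$\mathbb E'(w\varphi_j-\Sigma)_+\le eA_{j,s}+w\varphi_je^{-l/2},$$
which proves (12).

**Step 3: The case $K\le H$.** Take $s=0$ and $w=T$, so that $\mathbb P'=\mathbb P_{j+1}$. Then $\mathbb E'\Sigma\le T\varphi_{j+1}+\mathrm{Err}_{j+1}$. By (9) and (12),
$$3\,\mathrm{Err}_j+\mathrm{Err}_{j+1}\ge K\Delta\Big(\frac19-\frac1{20}\Big)\ge\frac{K\Delta}{20}.$$
Averaging over $j<N$ and using (11) gives $12K\xi\ge K\Delta/20$. This is (10).

**Step 4: The case $K>H$.** Here $B>2$, so $B\le1+K/G^2$ implies $G^2\le2K/B$. Take $w=\lfloor H/\rho\rfloor$, and put $h=\rho w\in[H/2,H]$. Write $F_j(\tau)=\mathbb E_jU_{\tau,i}$.

Consider an individual with mean $\theta_{j+1}$. Through round $s$, she keeps each success independently with probability $\theta_j/\theta_{j+1}$. Afterward she is honest. The planner's history then has law $\mathbb P'$. Waste-proofness at $\tau=s+w$ gives
$$F_j(s)+\theta_{j+1}\mathbb E'\Sigma\le F_{j+1}(\tau)+G.$$
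We also have $F_j(\tau)\le F_j(s)+\theta_j(w\varphi_j+A_{j,s})$. Combining these with (12) and $w\varphi_j\ge2h/3$ gives
$$\frac{h\Delta}2\le G+F_{j+1}(\tau)-F_j(\tau)+4A_{j,s}.\tag{13}$$

Average (13) over $j<N$. The utility differences telescope to $4\Delta\,(F_N(\tau)-F_0(\tau))$. By (9) and (11),
$$F_N(\tau)-F_0(\tau)\le\tau(\theta_N\varphi_N-\theta_0\varphi_0)+\mathrm{Err}_0+\mathrm{Err}_N\le\frac K\nu+3K\xi.$$

Next average over $\lfloor T/w\rfloor\ge K/(2h)$ disjoint windows. By (11), the average of $A_{j,s}$ over both indices is at most $6h\xi$. Dividing by $h\Delta$ yields
$$\frac12\le\frac G{h\Delta}+\frac{4K}{\nu h}+\frac{12K\xi}h+\frac{24\xi}\Delta.$$

Suppose (10) fails. The four terms are then bounded as follows.

- Since $h\Delta\ge\frac1{32}\sqrt{10^5K/B}$ and $G\le\sqrt{2K/B}$, the first is below $0.15$.
- Since $K/h\le2\cdot10^{-5}B$ and $B\le\nu$, the second is below $10^{-4}$.
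- Since $\Delta\le\sqrt{B/K}$ and $B^3\le K$, the third is below $10^{-4}$.
- The fourth is below $0.1$.

Their sum is less than $1/2$, a contradiction. ∎

### A.5 Proof of Theorem 5.3

**Part 1.** Use Bernoulli utilities. By continuity, compactness and uniqueness, regret $o(T)$ forces $T^{-1}\sum_t\mathbb Ep_t$ to converge to $p$ under $\mu$ and to $p'$ under $\mu'$. Under $\mu$, individual $i$ can reproduce the law under $\mu'$ by keeping each success with probability $\mu_i'/\mu_i$. She gains $(\mu_i'p_i'-\mu_ip_i-o(1))T$.

**Part 2.** Given such a rule $f$ for $\eta\in(0,1)$, let $\zeta$ be uniform on $[1,1+\eta]^n$. Define
$$\tilde f(z)=(1-\eta)\,\mathbb Ef\big((z\odot\zeta)\wedge\mathbf 1\big)+\eta\rho\mathbf 1.$$
For each fixed $\zeta$, the map $z_i\mapsto z_if_i((z\odot\zeta)\wedge\mathbf 1)$ is nondecreasing. So $\tilde f$ is own-monotone.

The total variation distance between the laws of $z\odot\zeta$ and $z'\odot\zeta$ is at most $C(n,a,\eta)\|z-z'\|_\infty$. Also $\tilde f_i\ge\eta\rho$. Hence (R1) holds with some $\Lambda$ independent of $T$.

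By concavity and uniform continuity of $M$, the welfare loss of $\tilde f$ tends to zero with $\eta$, uniformly in $\mu$. Theorem 5.1, with $\varepsilon=0$ and $G=1/T$, tracks $\tilde f$ with vanishing average error. Let $T\to\infty$ and then $\eta\to0$.

**Part 3.** Fix $\eta>0$. In each family, $M(v+\eta\mathbf 1)$ is a continuous increasing transform of a continuous, nondecreasing, concave, supermodular function $F_0$ on $[0,1]^n$. For WPM and Kolm with finite $q$, $F_0$ is a sum of concave functions of single coordinates. Gini welfare, which includes the minimum, is concave and has the representation
$$\sum_iw_iv_{(i)}=\int_0^\infty\chi\big(|\{j:v_j>s\}|\big)\,ds,\qquad \chi(r)=w_n+\dots+w_{n-r+1}.$$
Since $\chi$ is convex, the integral is supermodular.

Let $F=F_0+\eta'\sum_j\sqrt{v_j}$ with $\eta'>0$. The rule maximizing $F(\mu\odot p)$ is unique, hence continuous in $\mu$. It is uniformly as close to optimal for $M$ as desired once $\eta$ and then $\eta'$ are small. It remains to show that it is own-monotone.

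Put
$$c_\mu(v)=\sum_jv_j/\mu_j,\qquad \mathcal V(\mu)=\{v:0\le v\le\mu,\ c_\mu(v)\le k\}.$$
Since $F$ is strictly increasing, its maximizer over $\mathcal V(\mu)$ has cost exactly $k$, and so is the utility vector of our rule.

Let $\mu,\mu'$ differ only in that $\mu_i'<\mu_i$, and let $v,v'$ be the corresponding maximizers. Suppose $v_i'>v_i$. Put $y=v\wedge v'$ and $d=v-y$, so $d_i=0$.

We have $c_\mu(v')\le k<c_\mu(v'+d)$. Choose $t\in[0,1]$ with $c_\mu(v'+td)=k$. Then $v'+td\in\mathcal V(\mu)$ and $c_\mu(v-td)=c_\mu(v')$. The $i$-th coordinate of $v-td$ is smaller than that of $v'$, so $v-td\in\mathcal V(\mu')$.

Supermodularity and then concavity give
$$F(v'+td)-F(v')\ge F(y+td)-F(y)\ge F(v)-F(v-td).$$
But $F(v'+td)<F(v)$ by uniqueness, and $F(v-td)\le F(v')$ by optimality. This contradiction proves $v_i'\le v_i$. ∎
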